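# The Price of Faster Vanishing Relative Error in Flow Availability Estimation: Conditional Lower Bounds and Nearly Matching Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lui estimate the failure probability of a network flow from its $m$ minimal failure sets (SEEDs) over $n$ links. In time $O(nm)$ their relative error vanishes with the largest link failure probability $\epsilon$, and in time $O(n2^m)$ it is zero. We study what lies between these extremes when flow failure is monotone and the full SEED list is given. An estimator has *order* $t$ if its relative error is at most $\mathrm{poly}(n,m)\,\epsilon^t$. Assume the clique and 3-uniform hyperclique hypotheses, and let $m$ be a fixed power of $n$. Then the optimal cost of order $k+1$ is $\Lambda^k$, up to a polynomial factor whose degree does not depend on $k$, where

$$\Lambda=\max\{\min(n,m^{1/3}),\ \min(n,\sqrt m)^{\omega/3}\}$$

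and $\omega$ is the matrix multiplication exponent. The upper bounds are unconditional. For the budget $\tilde O(nm)$ the answer is exact. Liu and Lui's SEED-VRE has order at most 1, order 2 is attainable, and any higher order would refute the hyperclique hypothesis.

## I. Introduction

A provider that promises availability to a flow must evaluate a very small probability: that link failures leave the flow's demand unsatisfied. Liu and Lui [1] call this the flow availability estimation (FAVE) problem. Their samplers are guided by SEEDs, the minimal link sets whose failure makes the flow fail. SEED-VRE costs $O(nm)$ and has vanishing relative error (VRE). SEED-ZV costs $O(n2^m)$ and has zero variance.

**Motivations of measuring how fast the error vanishes:** Liu and Lui observe that accuracy trades against computation, but they do not quantify the tradeoff beyond VRE. Consider a flow over three links in series, each failing with probability $\epsilon$. It fails with probability $3\epsilon-3\epsilon^2+\epsilon^3$. A typical run of SEED-VRE gets the first term right and the second wrong. This raises two questions. How many terms can an estimator get right within the budget $nm$? What does each further term cost?

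**Table I. The cost of order $k+1$, for $m=n^\gamma$ with $\gamma$ fixed**

| Number of SEEDs | Price $\Lambda$ per order | Lower bound assumes | Total cost, where we determine its exponent |
|---|---|---|---|
| $m\le n^2$ | $m^{\omega/6}$ | clique | |
| $n^2\le m\le n^\omega$ | $n^{\omega/3}$ | clique | |
| $n^\omega\le m\le n^3$ | $m^{1/3}$ | hyperclique | $m^{1+k/3}$ for $k=6,9,12,\dots$ |
| $m\ge n^3$ | $n$ | hyperclique | $n^km$ for integer $\gamma$ and all $k\ge1$ |

**High level ideas of our work:** One run of an estimator of order greater than $k$ reveals $k+1$ coefficients of the failure polynomial exactly. On suitable networks these coefficients count cliques, which gives the lower bounds.

The harder direction is to show that no SEED list is much worse than these examples. We sum exactly over the configurations within $k$ failures of a SEED and sample the others. Inclusion–exclusion turns the exact part into sums over patterns with $k$ variables. Every pattern either has a part that is cheap to enumerate, or splits into small blocks that fast matrix multiplication can combine.

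**Contributions:** All results concern monotone failure with the full SEED list given.

- We determine the price per order at every polynomial density of SEEDs, under the two hypotheses (Theorem 1 and Table I). The lower bounds cover all randomized estimators, biased or not.
- We give an unbiased estimator of order 2 and cost $\tilde O(nm)$. Its order exceeds that of SEED-VRE and is the best possible at this cost under the hyperclique hypothesis (Theorems 2–4).
- We give unbiased estimators of order $k+1$ and cost $O(nm^2+m^{\omega k/6+7/3+\eta})$ for every $\eta>0$, with no restriction on SEED sizes (Theorem 5).
- Under the clique hypothesis, the price $m^{\omega/6}$ is necessary even for a single flow with maximum-flow routing (Theorem 6). For two-terminal connectivity, by contrast, time quadratic in $m$ is known to give the exact answer [9].

**Organizations:** Section II reviews related work and states the hypotheses. Section III defines the problem and states the main theorem. Section IV proves the lower bounds, and Section V designs the estimators. Section VI treats variations of the model, and Section VII concludes.

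## II. Related Work & Preliminaries

### A. Network Reliability Estimation

**Rare event simulation:** L'Ecuyer et al. [3] study bounded and vanishing relative error in general. The sampler of [2] approximates the zero-variance distribution through minimal cuts, and [1] carries this approach to flows. We know of no earlier tradeoff between the order of vanishing and the running time. Our sampling step combines two classical ideas: the coverage method of Karp and Luby [4], and sampling only outside a region of known probability [5].

**Approximation schemes:** The schemes of [4], [6], [7] reach relative error $\delta$ in time polynomial in $1/\delta$. For $\delta=\epsilon^t$ this time grows as links become more reliable. We ask what can be done at a cost independent of $\epsilon$.

**Exact computation:** The connection between reliability coefficients and hard counting problems is classical [8]. Provan and Ball [9] compute two-terminal connectivity reliability exactly in time $O(nm^2)$, where $m$ is the number of minimal cuts between the terminals.

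### B. Comparisons with Work on Small Patterns

For $k$ divisible by 3, Nešetřil and Poljak [10] find $k$-cliques in time about $n^{\omega k/3}$. Separating vertices of high and low degree [11] gives bounds of the form $m^{\omega k/6+O(1)}$ for cliques in graphs with $m$ edges [12]. Abo Khamis, Hu and Suciu [14] give query-dependent exponents for evaluating conjunctive queries with matrix multiplication.

The closest work is by Fritsch, Künnemann, Redzic and Stieß [13]. They *detect* independent $k$-sets in hypergraphs in time about $\min\{n^{\omega k/3}+m^{k/3},\,n^k\}$, and show that this is conditionally optimal for $m\ge n^2$. The last three prices in Table I are the counterparts of their bound, and the separate treatment of edges with three or more vertices should be credited to them.

When $m$ is polynomially smaller than $n^2$, detection is trivial by Turán's theorem, but estimation still requires *counting*. Lemma 3 covers this range. It extends the sparse clique bound to all patterns, using a form of the crown reduction [15].

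### C. Hardness Hypotheses

A clique of a 3-uniform hypergraph is a vertex set all of whose triples are edges. Both hypotheses concern randomized algorithms with error at most $1/3$ on inputs with $\nu$ vertices.

**Clique hypothesis** (see [16]). For no $K\ge3$ and $\eta>0$ can $K$-cliques in graphs be detected in time $O(\nu^{\omega K/3-\eta})$.

**Hyperclique hypothesis** [17]. For no $K\ge4$ and $\eta>0$ can $K$-cliques in 3-uniform hypergraphs be detected in time $O(\nu^{K-\eta})$.

Word operations, random draws, and arithmetic and comparisons on probabilities each count as one step. The hypotheses are assumed for the machine that runs the estimator. Our reductions supply probabilities of $O(\log\nu)$ bits, so the usual word-RAM hypotheses suffice for word-RAM estimators. Hidden constants may depend on fixed parameters such as $k$ and $\eta$, and $\tilde O$ hides logarithmic factors.

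## III. Problem Definition

The links are $\Omega=\{1,\dots,n\}$. Link $i$ fails independently with probability $p_i\in(0,1)$, and $\epsilon=\max_i p_i$. For $L\subseteq\Omega$, let $\Phi(L)=\prod_{i\in L}p_i$, and let $P(L)$ be the probability that exactly the links of $L$ fail. For a family $\mathcal D$, put $P(\mathcal D)=\sum_{L\in\mathcal D}P(L)$.

The input lists the SEEDs $\mathcal S=\{S_1,\dots,S_m\}$, $m\ge1$. They are nonempty, and none contains another. The flow fails exactly when the set of failed links contains a SEED. We call such a set *failing*, and write $\mu$ for the probability that the flow fails. In the notation of [1], $n=N_l$ and $m=|\mathcal S|$.

**Definition 1 (Order and cost).** An estimator is a randomized algorithm with a real output $Y$. It has *order* $t$ if there is a constant $C$ such that, on every instance,

$$\mathbb E[(Y-\mu)^2]^{1/2}\le(2nm)^C\,\epsilon^t\mu. \tag{1}$$

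Its *cost* is its expected number of steps, including preprocessing, in the worst case over the $p_i$.

An average of several runs is itself an estimator, so the definition covers complete simulations.

**Definition 2 (Optimal exponent).** Let $\gamma>0$ and let $k\ge1$ be an integer. We write $\tau_k(\gamma)$ for the infimum of all $a$ such that some estimator of order greater than $k$ has cost $O(n^a)$ on instances with at most $n$ links and at most $n^\gamma$ SEEDs.

For $m=n^\gamma$ we have $\Lambda=n^{\lambda(\gamma)}$, where

$$\lambda(\gamma)=\max\{\min(1,\gamma/3),\ \tfrac{\omega}{3}\min(1,\gamma/2)\}.$$

**Theorem 1 (The price of an order).** *Assume both hypotheses. For every $\gamma>0$ and $k\ge2$,*

$$(k+2)\lambda(\gamma)\ \le\ \tau_k(\gamma)\ \le\ \max\{k\lambda(\gamma)+7\gamma/3,\ 1+2\gamma\}.$$

*In particular, $\tau_k(\gamma)/k\to\lambda(\gamma)$. Under the hyperclique hypothesis alone:*

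1. *$\tau_k(\gamma)=\gamma+k$ for all integers $\gamma\ge3$ and $k\ge1$;*
2. *$\tau_k(\gamma)=\gamma(1+k/3)$ for $\omega\le\gamma\le3$ and $k\in\{6,9,12,\dots\}$.*

*All the upper bounds hold unconditionally, with unbiased estimators of order $k+1$.*

The lower bounds are Theorem 3, with $h=\gamma$ for item 1 and $h=3$ otherwise. The upper bounds are Theorems 4 and 5.

**Remark:** The lower bounds apply as soon as the order exceeds $k$, while the estimators reach $k+1$. In cases 1 and 2, order $k+0.01$ therefore has the same cost exponent as order $k+1$.

## IV. Lower Bounds

### A. A Baseline: The Order of SEED-VRE

SEED-VRE [1] decides the links in turn. It weights each status of a link by its true probability times the sum of $\Phi$ over the resulting conditional SEEDs, and outputs the likelihood ratio. The definition in [1] keeps only the minimal conditional SEEDs, whereas the pseudocode keeps the others too. The next theorem holds for both versions.

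**Theorem 2.** *SEED-VRE does not have order greater than 1.*

**Proof:** Take $\mathcal S=\{\{1\},\{2\},\{3\}\}$ and $p_i=\epsilon$, so that $\mu=3\epsilon-3\epsilon^2+\epsilon^3$. If link 1 is up, the sum is $2\epsilon$. If it is down, the sum is $1$ in the first version and $1+2\epsilon$ in the second. So link 1 is set down with probability $1/(3-2\epsilon)$ or $(1+2\epsilon)/3$, respectively.

After that, both versions sample the other links with their true probabilities. The output is $3\epsilon-2\epsilon^2$ or $3\epsilon-6\epsilon^2+O(\epsilon^3)$. Hence the error is $\Omega(\epsilon\mu)$ with probability at least $1/3$. ∎

### B. A Necessary Condition for High Order

When all $p_i=\epsilon$, we have $\mu=\sum_i f_i\epsilon^i(1-\epsilon)^{n-i}$, where $f_i\le\binom ni$ counts the failing $i$-sets. Thus $\mu=\sum_j a_j\epsilon^j$ with integer coefficients, and

$$|a_j|\le\sum_{i\le j}\binom ni\binom{n-i}{j-i}=2^j\binom nj\le(2n)^j. \tag{2}$$

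**Lemma 1.** *Fix integers $r\ge1$ and $k\ge0$, and put $K=r+k$. Suppose every SEED has at least $r$ links. Then one run of an estimator of order $t>k$, followed by $O(\log(2nm))$ further steps, yields $a_0,\dots,a_K$ with probability at least $3/4$.*

**Proof:** Set every $p_i$ to $\epsilon=1/M$, where $M$ is an integer, polynomial in $nm$, with

$$M\ge20(2n)^{K+1}\qquad\text{and}\qquad M^{t-k}\ge20m(2nm)^C.$$

The union bound gives $\mu\le m\epsilon^r$, so the right side of (1) is at most $\epsilon^K/20$. By Markov's inequality for $(Y-\mu)^2$, we have $|Y-\mu|\le\epsilon^K/10$ with probability at least $3/4$. Suppose this holds.

For $j\le K$, (2) gives $\sum_{i>j}|a_i|\epsilon^i\le2(2n\epsilon)^{j+1}\le\epsilon^j/10$. Therefore

$$\Big|\,\epsilon^{-j}\Big(Y-\sum_{i<j}a_i\epsilon^i\Big)-a_j\Big|\le\frac15 .$$

So $a_0,a_1,\dots,a_K$ can be recovered in turn as nearest integers, each by binary search in the range (2). ∎

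### C. Hard Networks

**Theorem 3.** *Fix $\gamma,\eta>0$ and an integer $k\ge1$. On instances with at most $n$ links and at most $n^\gamma$ SEEDs, no estimator of order greater than $k$ has cost:*

1. *$O(n^{(k+h)\min(1,\gamma/h)-\eta})$ for an integer $h\ge3$, under the hyperclique hypothesis;*
2. *$O(n^{(\omega/3)(k+2)\min(1,\gamma/2)-\eta})$ with $k\ge2$, under the clique hypothesis.*

*This holds even for two-node networks with equal failure probabilities, unit capacities and demands, routing by ordered backup lists, and max-min fair allocation.*

**Proof:** For item 1, let $G$ be a 3-uniform hypergraph on $\nu$ vertices. For item 2, let $G$ be a graph and put $h=2$. Let $\mathcal H$ be the family of $h$-sets that are not cliques of $G$, and put $K=h+k$. Let $I_j$ count the $j$-sets containing no member of $\mathcal H$. Then $I_K$ is the number of $K$-cliques of $G$. Define

$$A_{\mathcal H}(\epsilon)=\sum_j I_j\,\epsilon^j(1-\epsilon)^{\nu-j}. \tag{3}$$

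The $j$th summand begins with $I_j\epsilon^j$. Hence $A_{\mathcal H}$ modulo $\epsilon^{K+1}$ determines $I_0,\dots,I_K$ through a triangular system.

*The network.* Join two nodes by $\nu+h$ parallel links of capacity 1: one for each vertex of $G$, and links $g_1,\dots,g_h$. Each flow has demand 1 and uses the first working link on its list. The flow of interest $f$ has the list $g_1,\dots,g_h$. For each $e\in\mathcal H$ there is a background flow whose list consists of the links of $e$, followed by $g_1,\dots,g_h$.

If all the $g_i$ are down, $f$ fails. Otherwise $f$ shares its link precisely with the background flows whose set $e$ is entirely down. It receives its demand if there is no such flow, and at most $1/2$ if there is one. So its SEEDs are the members of $\mathcal H$ together with $\{g_1,\dots,g_h\}$. There are at most $\nu^h$ of them, each of size $h$, and

$$1-\mu=(1-\epsilon^h)A_{\mathcal H}(\epsilon).$$

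*The reduction.* Build the instance in time $O(\nu^h)$ and apply Lemma 1 with $r=h$. Since $1-\epsilon^h$ is invertible as a power series, we obtain $A_{\mathcal H}$ modulo $\epsilon^{K+1}$, and hence $I_K$. If we stop the estimator after 20 times its assumed cost bound, the success probability is still at least $3/4-1/20>2/3$.

Take $n=\lceil\max(\nu+h,\nu^{h/\gamma})\rceil$. The instance has at most $n$ links and at most $n^\gamma$ SEEDs, and $\nu=\Theta(n^{\min(1,\gamma/h)})$. So for some $\eta'>0$, the cost in item 1 would detect $K$-cliques in time $O(\nu^h+\nu^{K-\eta'})$. The cost in item 2 would do so in time $O(\nu^2+\nu^{\omega K/3-\eta'})$. Since $K>h$ in the first case and $\omega K/3>2$ in the second, each contradicts its hypothesis. ∎

**Remark:** Take $k=2$ and $h=\gamma=3$. Any order above 2 then costs $n^{5-o(1)}$, while $nm\le n^4$. Under the hyperclique hypothesis, no choice of link order, importance distribution or control variate can take a method of cost $\tilde O(nm)$ past order 2.

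## V. Algorithm Design

### A. A Sufficient Condition for High Order

For a failing set $L$, let $j(L)$ be the least $j$ with $S_j\subseteq L$. Define

$$\mathcal D_k^-=\{L\text{ failing}:|L\setminus S_{j(L)}|\le k\},\qquad \mathcal D_k^+=\{S\cup X:S\in\mathcal S,\ |X|\le k\}.$$

Then $\mathcal D_k^-\subseteq\mathcal D_k^+$, and membership in either family can be tested in time $O(nm)$. Let $\mathcal D$ be either one. Put $Z=\sum_j\Phi(S_j)$ and $B_j=\binom{n-|S_j|}{k+1}$.

**Algorithm 1. Estimation with order $k+1$**

1. Compute $P(\mathcal D)$.
2. Draw $j$ with probability $\Phi(S_j)/Z$. If $B_j=0$, output $P(\mathcal D)$ and stop.
3. Draw a uniformly random set $X$ of $k+1$ links outside $S_j$.
4. Form $L$ from $S_j\cup X$ by adding each other link $i$ independently with probability $p_i$.
5. *Accept* if $L\notin\mathcal D$, $j(L)=j$, and $X$ consists of the $k+1$ smallest elements of $L\setminus S_j$.
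6. Output $P(\mathcal D)+ZB_j\Phi(X)$ on acceptance, and $P(\mathcal D)$ otherwise.

**Lemma 2.** *Algorithm 1 is unbiased. Both its output and $\mu$ lie in the interval*

$$[\,P(\mathcal D),\ P(\mathcal D)+m(n\epsilon)^{k+1}\mu\,].$$

*Thus it has order $k+1$. Steps 2–6 cost $O(nm)$.*

**Proof:** A failing set $L\notin\mathcal D$ has at least $k+1$ links outside $S_{j(L)}$. It is therefore accepted through exactly one pair $(j,X)$. This happens with probability

$$\frac{\Phi(S_j)}{Z}\cdot\frac1{B_j}\cdot\frac{P(L)}{\Phi(S_j)\Phi(X)}=\frac{P(L)}{ZB_j\Phi(X)}.$$

So each such $L$ adds $P(L)$ to the expectation, and $\mathbb E[Y]=\mu$.

Every $\Phi(S_j)$ is at most $\mu$, so $Z\le m\mu$. Also $B_j\Phi(X)\le(n\epsilon)^{k+1}$. The output therefore lies in the stated interval, and so does its mean. Steps 2–6 need a constant number of passes over the links and the SEED list. ∎

It remains to compute $P(\mathcal D)$. Put $\rho_i=p_i/(1-p_i)$. For disjoint $S$ and $X$,

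$$P(S\cup X)=P(S)\prod_{i\in X}\rho_i. \tag{4}$$

### B. Estimation by Enumeration

**Theorem 4.** *For each $k\ge1$ there is an unbiased estimator of order $k+1$ and cost $\tilde O(n^km)$.*

**Proof:** We compute $P(\mathcal D_k^+)$. List the $O(n^km)$ pairs $(S,X)$ with $S\in\mathcal S$, $X\cap S=\emptyset$ and $|X|\le k$. Once all $P(S)$ are known, (4) gives each probability in $O(1)$ steps. We only need to recognize equal unions.

Represent a link set by a complete binary tree whose leaves are named by its indicator bits. Name each inner node by looking up its children's names in a dictionary for its level, creating a new name if the pair is absent. Two sets are equal exactly when their roots have the same name.

Naming and storing the trees of all SEEDs takes $O(nm)$ lookups. The tree of $S\cup X$ differs from that of $S$ on at most $k$ root-to-leaf paths, so its root is named with $O(\log 2n)$ lookups. Add one probability for each distinct root name, and apply Lemma 2. ∎

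**Remark:** For $k=1$, the relative variance is $O(\epsilon^4)$ on every fixed network. SEED-VRE has the same cost up to logarithms, but its relative variance can be $\Omega(\epsilon^2)$.

### C. Estimation by Matrix Multiplication

Enumeration pays a factor $n$ per order. We now improve on this when $m<n^3$.

**Definition 3 (Pattern sum).** Let $V$ be a set of $O(1)$ variables, ranging over a set $U$ of at most $n$ values. Each variable $v$ has a weight function $w_v:U\to\mathbb R$. There are $O(1)$ relations $R$, each on a set $e(R)\subseteq V$ and each given as a list of $O(m)$ tuples. The *pattern sum* is

$$\sum_{y\in U^V}\ \prod_{v\in V}w_v(y_v)\ \prod_R\mathbf 1[y_{e(R)}\in R].$$

Put $d=\min(n,\sqrt m)$ and $\Lambda_0=\max(m^{1/3},d^{\omega/3})$.

**Lemma 3.** *For every $\eta>0$, a pattern sum with at most $k$ variables can be computed in time $O(n+m^{4/3+\eta}\Lambda_0^k)$. If $m\ge n^\omega$ and $k$ is a positive multiple of 3, it can also be computed in time $O(m^{k/3+\eta})$.*

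**Proof:** A variable that occurs in no relation contributes a factor computable in time $O(n)$. The others take only values that occur in some tuple. So we may assume $|U|=O(m)$.

For such instances we prove the bound $O(m^{4/3+\eta}\Lambda_0^k)$ by induction on the number $k$ of variables. The case $k=0$ is trivial. The factor $m^\eta$ absorbs dictionary lookups and the slack in the definition of $\omega$, and we omit it below.

Fixing the values of some variables gives a smaller instance in time $O(m)$. Relations left with at most one variable are absorbed into the weights or into a constant factor. Since $\Lambda_0\ge m^{1/3}$, the induction step is complete whenever we can remove $s\ge1$ variables by branching $O(m^{s/3})$ ways.

*Step 1: large relations.* If some relation has at least three variables, branch on its $O(m)$ tuples. Otherwise all relations are binary, and they define a graph on $V$.

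*Step 2: heavy and light variables.* If $n\le\sqrt m$, call every value heavy. Otherwise call a value heavy if it occurs in more than $\sqrt m$ tuples, and light if not. In both cases there are $O(d)$ heavy values.

Split the sum into at most $2^k$ parts by prescribing which variables take heavy values, and consider one part. Put $c(v)=1$ for heavy variables and $c(v)=2$ for light ones. Then $v$ has $O(m^{c(v)/2})$ possible values. Light variables occur only when $d=\sqrt m$.

Choose a maximal matching in the graph induced by the light variables, and let $J_0$ be the set of unmatched light variables. Every neighbor of a variable in $J_0$ is heavy or matched.

*Step 3: a cheap part.* Suppose some nonempty $J\subseteq J_0$, with neighbor set $N$, satisfies

$$|J|\ge c(N):=\sum_{v\in N}c(v).$$

Branch on the $O(m^{c(N)/2})$ assignments to $N$. Each variable of $J$ is then isolated and can be summed out in time $O(m)$. We have removed $|J|+|N|\ge\frac32c(N)$ variables, which completes the induction step.

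*Step 4: small blocks.* If there is no such $J$, apply Hall's theorem with $c(v)$ copies of each neighbor $v$. It assigns every variable of $J_0$ to one of its neighbors, so that each $v$ receives at most $c(v)$ of them.

Form one block from each heavy variable and what it receives. Form one block from each matched pair and what its ends receive. If both ends receive something, split that block between the two ends.

The blocks partition $V$. Each is a single heavy variable, or is spanned by a star with a light center and one to three leaves. For a star with $s$ variables, there are $O(m)$ choices for the center and one leaf, and then at most $\sqrt m$ choices for each other leaf. So every block of size $s$ has $O(d^s)$ candidate assignments, and they can be listed within the time bound.

*Step 5: matrix multiplication.* Distribute the blocks among three groups, always adding to a group with the fewest variables. Let the final sizes be $k_1\ge k_2\ge k_3$. Blocks have size at most 4, so $k_1-k_3\le4$ and $k_3\ge(k-8)/3$. Group $i$ has $O(d^{k_i})$ candidate assignments.

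With indices modulo 3, let $M_i$ be the matrix whose rows and columns are the candidates of groups $i$ and $i+1$. An entry equals the weight of its row assignment if all relations inside group $i$ and between the two groups hold, and is zero otherwise. The required sum is $\operatorname{tr}(M_1M_2M_3)$.

Building the matrices costs $O(d^{k_1+k_2})$. Cutting them into square blocks of side about $d^{k_3}$, we compute the trace in time of order

$$d^{k_1+k_2+(\omega-2)k_3}=d^{k-(3-\omega)k_3}\le d^{\omega k/3+8/3}\le m^{4/3}\Lambda_0^k .$$

This proves the first claim.

*The second claim.* Greedily choose relations, each with at least three variables not covered by the earlier choices. Suppose $j$ are chosen. Enumerate the $O(m^j)$ consistent choices of their tuples. At most $k-3j$ variables remain, and each relation involves at most two of them.

Divide these variables into three groups of size at most $k/3-j$. Form the matrices of Step 5 over all assignments, testing relations by dictionary lookup. The total cost is of order $m^jn^{\omega(k/3-j)}\le m^{k/3}$. ∎

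**Theorem 5.** *For each $k\ge1$ and $\eta>0$, there is an unbiased estimator of order $k+1$ with cost $O(nm^2+m^{7/3+\eta}\Lambda^k)$ on instances with at most $n$ links and at most $m$ SEEDs. If $m\ge n^\omega$ and $k\in\{6,9,12,\dots\}$, there is one with cost $O(m^{1+k/3+\eta})$.*

**Proof:** If $m>n^3$, then $\Lambda=n$ and the first claim follows from Theorem 4. Otherwise $\Lambda=\Lambda_0$. For the remaining cases we compute $P(\mathcal D_k^-)$.

For each $j$, form $\mathcal H_j=\{S_i\setminus S_j:i<j\}$ in time $O(nm)$. Its members are nonempty. A set $X\subseteq\Omega\setminus S_j$ satisfies $j(S_j\cup X)=j$ exactly when it contains no member of $\mathcal H_j$. Let $W_{j,\ell}$ be the sum of $\prod_{i\in X}\rho_i$ over such sets of size $\ell$. By (4),

$$P(\mathcal D_k^-)=\sum_{j}P(S_j)\sum_{\ell=0}^kW_{j,\ell}.$$

Put $U=\Omega\setminus S_j$. For each nonempty $e\subseteq\{1,\dots,\ell\}$, let $R_e\subseteq U^e$ consist of all orderings of the members of $\mathcal H_j$ of size $|e|$. It has at most $k!\,m$ tuples, and

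$$\ell!\,W_{j,\ell}=\sum_{y\in U^\ell}\prod_{v}\rho_{y_v}\prod_{u<v}\big(1-\mathbf 1[y_u=y_v]\big)\prod_e\big(1-\mathbf 1[y_e\in R_e]\big).$$

Expand the last two products into $O(1)$ signed terms. In each term, merge the variables that are required to be equal. This multiplies their weights and does not enlarge any relation. Every term is now a pattern sum with at most $k$ variables.

Apply Lemma 3 for each of the at most $m$ indices $j$, and then Lemma 2. For the second claim, $n\le m$ and $k\ge6$ give $nm^2\le m^{1+k/3}$. ∎

**Remark:** With ordinary matrix multiplication, the same proof gives the price $\min(n,\sqrt m)$ per order.

## VI. Practical Consideration

### A. A Single Flow

FAVE contains both connectivity reliability and maximum-flow reliability [1]. For two-terminal connectivity, every order is available at cost $O(nm^2)$ by [9]. The networks of Theorem 3 use many competing flows, but capacities alone already cause the cost to grow with the order.

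**Theorem 6.** *Assume the clique hypothesis, and fix $k\ge3$ and $\eta>0$. No estimator of order greater than $k$ has cost $O((n+m)^{\omega(k+1)/6-\eta})$. This holds even for directed acyclic networks with equal failure probabilities and one flow, which succeeds when the maximum flow meets its demand.*

**Proof:** Let $G$ be a graph on $\nu$ vertices, and let $\mathcal H$ be its set of non-edges, which we may assume is nonempty. Put $K=k+1$. Create a source $s$, a sink $z$, and nodes $u_v$ and $u_e$ for the vertices $v$ and the pairs $e\in\mathcal H$. Add:

- a link $s\to u_v$ of capacity $|\mathcal H|$ for each $v$;
- a bundle of $K+1$ parallel links $u_v\to u_e$, each of capacity 1, whenever $v\in e$;
- a link $u_e\to z$ of capacity 1 for each $e$.

The demand is $|\mathcal H|$. It is met exactly when every link into $z$ works and every $u_e$ is reachable from $s$.

Each $e$ therefore contributes five SEEDs. One is the link $u_e\to z$. The other four choose, for each $v\in e$, either the link $s\to u_v$ or the whole bundle $u_v\to u_e$. So $n+m=O(\nu^2)$, and the network and its full SEED list can be written down in that time.

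The probability that some bundle is entirely down is $O(\epsilon^{K+1})$ as $\epsilon\to0$. With $A_{\mathcal H}$ as in (3), it follows that

$$1-\mu\equiv(1-\epsilon)^{|\mathcal H|}A_{\mathcal H}(\epsilon)\pmod{\epsilon^{K+1}}.$$

Lemma 1 with $r=1$ now gives $I_K$, as in Theorem 3. The assumed cost would detect $K$-cliques in time $O(\nu^2+\nu^{\omega K/3-2\eta})$. Since $K\ge4$, this contradicts the hypothesis. ∎

### B. Shortest Path Routing

The experiments in [1] use shortest paths with max-min fairness. Theorem 3 applies to this policy if we allow auxiliary links that never fail and do not count them in $n$.

Give each of the parallel links its own endpoints $a_i\to b_i$, and give each flow its own source and sink. If link $i$ has position $\ell$ on a flow's list, add a directed path of length $\ell$ from that flow's source to $a_i$, and a link from $b_i$ to its sink. Give these auxiliary links unlimited capacity. The flow's shortest working path then uses the first working link on its list.

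### C. Sequential Importance Sampling

The price $\Lambda$ can also be attained within the sequential framework of [1]. Given the statuses of the first $i$ links, let $Q$ be the conditional probability that the flow fails. If $Q$ is 0 or 1, set $\hat Q=Q$. Otherwise find the minimal conditional SEEDs in time $O(nm^2)$, and let $\hat Q$ be $P(\mathcal D)$ for that instance. By Lemma 2, $(1-\delta)Q\le\hat Q\le Q$ with $\delta=m(n\epsilon)^{k+1}$.

Suppose $n\delta\le1/2$, and sample each status in proportion to its true probability times $\hat Q$. Each sampling probability is within a factor $(1-\delta)^{\pm1}$ of its zero-variance value. The likelihood ratio is therefore within a factor $(1-\delta)^{\pm n}$ of $\mu$, so its relative error is at most $2n\delta$. The cost is $O(n)$ times the first bound of Theorem 5.

### D. Unrestricted Constants

Definition 1 requires a polynomial factor in (1), whereas the VRE property of [1] allows any dependence on the network. Suppose we know only that the relative error is $o(\epsilon^k)$ on each fixed instance, at a cost independent of $\epsilon$.

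Our reductions produce finitely many instances for each $\nu$. One sufficiently small value $\epsilon_\nu$ therefore makes the proof of Lemma 1 work for all of them. Theorems 3 and 6 extend to such estimators under a stronger assumption: that the hypotheses also hold for algorithms given one real constant for each input size.

## VII. Conclusion

For monotone flow failure with a full SEED list, the budget of SEED-VRE suffices, up to logarithms, for relative error of order $\epsilon^2$. Under the hyperclique hypothesis it suffices for no higher order. Under both hypotheses, further orders cost asymptotically a factor $\Lambda$ each, and $\Lambda$ passes through four regimes as the SEED list becomes denser. Outside the two exact cases of Theorem 1, our bounds on the cost exponent differ by an additive constant independent of the order. Closing that gap remains open.
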